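# Causal Standard Errors: Student's *t* for Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

If $\ell$ hidden sources confound a linear regression with generically oriented coefficients, the bias is distributed like the sampling error of an experiment with $\ell$ units (Janzing, 2019). The size and the noise level of this experiment are unobserved. The analogy has therefore not produced error bars, and tuning the regularization has required a prior for the causal effect.

We show that, for independent non-Gaussian sources, fourth moments of the observed variables supply the missing information. Two closed formulas give a standard error and a number of degrees of freedom. The ordinary Student interval built from them covers the *causal* effect with at least its nominal probability, for every dimension, number of sources, mixing matrix and causal effect. For random overcomplete mixing of sources with equal kurtosis, the interval is asymptotically as short as if the strength of confounding were known, even when the sources are far too many to be reconstructed from fourth moments. Polynomially many samples suffice.

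We further obtain prior-free tuning of Ridge and Lasso, a causal generalization bound for non-linear regression in which every term is observable, and an error bound that only needs the confounding coefficients to have random signs.

## 1 Introduction

A regression coefficient is usually reported with a standard error. That error accounts for the finiteness of the sample and ignores hidden common causes, so it tends to zero even when the coefficient is far from the causal effect. Without instruments, proxies or several environments, the size of the second kind of error is normally left to the judgement of the analyst.

Janzing & Schölkopf (2018) and Janzing (2019) described a model in which both errors have the same distribution, with the hidden sources in the role of samples. Janzing (2019) concluded that causal models should be regularized even at infinite sample size, and proved a causal generalization bound. He also named the obstacle to using these results. Cross-validation would need several distributions, information criteria would need the number of sources, and the quantities in the bound are unobserved.

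His remedy assumes that the causal vector is itself isotropic, and reads the strength of confounding off the orientation of the regression vector. Rendsburg et al. (2022) made this estimator consistent in a high-dimensional limit, keeping that prior and requiring a non-degenerate covariance spectrum. Vankadara et al. (2022) determined how the best Ridge penalty depends on the confounding strength. None of these results gives a confidence interval for a fixed causal effect. We construct one here.

**Scenario 1: error bars for a statistical model.** We observe $\ell$ responses $M\mathbf a+\mathbf c$, where $M$ is a known $\ell\times d$ design matrix and $\mathbf c\sim\mathcal N(0,\sigma^2I)$. Least squares has error $\mathcal N(0,\sigma^2\Sigma^{-1})$ with $\Sigma=M^TM$. The residual sum of squares, divided by $\ell-d$, estimates $\sigma^2$, and Student's distribution with $\ell-d$ degrees of freedom yields confidence intervals.

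**Scenario 2: error bars for a causal model.** A row vector $\mathbf Z$ of $\ell$ independent hidden sources generates
$$\mathbf X=\mathbf ZM,\qquad Y=\mathbf X\mathbf a+\mathbf Z\mathbf c+E. \tag{1}$$
Here $\mathbf a$ is the causal effect of $\mathbf X$ on $Y$, and $\Sigma=M^TM$ is the covariance of $\mathbf X$. For $\mathbf c\sim\mathcal N(0,\sigma^2I)$, the population regression vector $\tilde{\mathbf a}$ again has error $\mathcal N(0,\sigma^2\Sigma^{-1})$. Now, however, we know only $P_{\mathbf X,Y}$, and see neither $M$, nor $\ell$, nor the $\ell$ residuals.

Let $\bar{\mathbf X}=\mathbf X\Sigma^{-1/2}$ be the whitened predictor and $R=Y-\mathbf X\tilde{\mathbf a}$. Consider the fourth cumulants
$$K=\mathbf E[\bar{\mathbf X}^{\otimes4}]-3\,\mathrm{Sym}(I\otimes I),\qquad Q=\mathbf E\big[\|\bar{\mathbf X}\|^2\bar{\mathbf X}^{\otimes 2}\big]-(d+2)I,\qquad T=\mathbf E[R\,\bar{\mathbf X}^{\otimes3}].$$
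We read $K$ as a $d^3\times d$ matrix. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. Set
$$D=\frac{\|Q\|^2}{\|K\|_{\rm op}^2}-d,\qquad \tilde\sigma^2=\frac{\|T\|^2}{\|Q\|^2-d\,\|K\|_{\rm op}^2}. \tag{2}$$
Our main result is that, whenever $D>0$, the interval
$$v^T\tilde{\mathbf a}\ \pm\ t_{D,\alpha}\,\tilde\sigma\sqrt{v^T\Sigma^{-1}v} \tag{3}$$
contains $v^T\mathbf a$ with probability at least $1-\alpha$. Here $t_{D,\alpha}$ is the two-sided critical value of Student's distribution, with $D$ not necessarily an integer. If $K=0$ or $D\le0$, we report the whole real line.

Non-Gaussianity is an established tool against confounding (Hoyer et al., 2008). The complete distribution determines the directions of non-Gaussian sources (Eriksson & Koivunen, 2004). Cumulants whose order grows with the number of confounders reduce an effect to finitely many candidates (Schkoda et al., 2024; see also Nath & Yuan, 2026), and a proxy or an instrument can select among them (Tramontano et al., 2025). Schultheiss et al. (2021) use higher moments of residuals to detect confounding. We use order four for every $\ell$ and recover no source.

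Closest in spirit are Jeong & Rothenhäusler (2022), who obtain asymptotic $t$-intervals from the disagreement of several estimators under a random reweighting of the distribution. In their model the covariance of the biases is a multiple of the estimable sampling covariance. In (1), the covariance of $T$ depends on the hidden matrix $M$, and the task is to bound it by observables.

Section 2 explains why $T$ can stand in for the hidden residuals and proves the inequality on which the paper rests. Section 3 derives (3). Section 4 uses it to tune Ridge and Lasso. Section 5 treats the length of the intervals and finite samples. Section 6 gives the observable generalization bound, and Section 7 weakens the assumptions.

## 2 Analogy between residuals and fourth cumulants

**Generating model for scenario 2.**

1. Let $Z_1,\dots,Z_\ell$ be independent with mean $0$, variance $1$ and finite excess kurtoses $\kappa_i=\mathbf E[Z_i^4]-3$.
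2. Fix any $\ell\times d$ matrix $M$ of rank $d$.
3. Draw $\mathbf c$ once from any rotation invariant distribution on $\mathbb R^\ell$.
4. Choose any $\mathbf a$, possibly depending on $\mathbf c$. Define $\mathbf X,Y$ by (1), where $E$ is centred, independent of $\mathbf Z$ and has a finite fourth moment.

The symbol $\mathbf E$ and all cumulants refer to the distribution of the variables for fixed $\mathbf c$. We write $P_{\mathbf c}$ and $\mathbf E_{\mathbf c}$ for the draw of $\mathbf c$, and $N$ for a standard normal variable.

The matrix $W=M\Sigma^{-1/2}$ satisfies $W^TW=I$ and $\bar{\mathbf X}=\mathbf ZW$. Let $w_i$ be its rows and $P=I-WW^T$. Then $R=\mathbf ZP\mathbf c+E$, and $P\mathbf c$ is exactly the residual vector of scenario 1.

Let $A$ be the $d^3\times\ell$ matrix with columns
$$A_i=\mathrm{cum}(\bar{\mathbf X},\bar{\mathbf X},\bar{\mathbf X},Z_i)=\kappa_i\,w_i^{\otimes3},$$
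and let $L:(\mathbb R^d)^{\otimes3}\to\mathbb R^d$ be the partial trace, $(LS)_k=\sum_jS_{jjk}$. Multilinearity of cumulants gives
$$\Sigma^{1/2}(\tilde{\mathbf a}-\mathbf a)=W^T\mathbf c,\qquad T=AP\mathbf c,\qquad K=AW,\qquad Q=LK. \tag{4}$$
(The matrix $Q$ is familiar from source separation; see Cardoso, 1989.)

Thus we observe the residuals of the hidden experiment through the unknown matrix $A$. A small $T$ indicates weak confounding only if $A$ has many singular values that are not small. Since $K$ shows $A$ on the image of $W$ alone, and the residuals lie in the orthogonal complement, there seems to be no way to check this. But the columns of $A$ have rank one, and a few rank-one tensors cannot span tensors whose partial traces are large compared with their norms. The following lemma makes this quantitative.

**Lemma 1 (trace inequality).** *Let $A$ be any $d^3\times\ell$ matrix whose columns, read as $d\times d^2$ matrices, have rank at most $r$. Put $G=A^TA$ and $U=A^TL^TLA$. Then for all $s>0$,*
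$$\operatorname{tr}\big[U(I+sG)^{-1}\big]\le r\operatorname{tr}\big[G(I+sG)^{-1}\big]. \tag{5}$$

*Proof.* For $J\subseteq\{1,\dots,\ell\}$, let $\Pi_J$ be the orthogonal projection onto the span of the columns indexed by $J$. This span lies in $\mathbb R^d\otimes\mathcal V$, where $\mathcal V\subseteq\mathbb R^d\otimes\mathbb R^d$ is the sum of their row spaces and has dimension at most $r|J|$. Every unit vector $y\in\mathcal V$ satisfies $\sum_j\|L(e_j\otimes y)\|^2=\sum_{j,k}y_{jk}^2=1$. Summing over an orthonormal basis of $\mathcal V$ gives
$$\|L\Pi_J\|^2\le\dim\mathcal V\le r|J|. \tag{6}$$

By rescaling $A$ we may take $s=1$. Expand in principal minors,
$$\det(I+G+xU)=\sum_J\det(G_J+xU_J).$$
If the columns indexed by $J$ are linearly dependent, the term vanishes for all $x$. Otherwise its derivative at $x=0$ is $\det(G_J)\operatorname{tr}(G_J^{-1}U_J)=\det(G_J)\|L\Pi_J\|^2$. Hence
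$$\det(I+G)\operatorname{tr}[U(I+G)^{-1}]\le r\sum_J|J|\det G_J=r\,\frac{d}{dx}\det(I+xG)\Big|_{x=1}.$$
The right-hand side equals $r\det(I+G)\operatorname{tr}[G(I+G)^{-1}]$. ∎

Averaging projections with the weights $\det G_J$ is a standard device in determinantal sampling (e.g. Dereziński et al., 2020). Until Section 7 we only need $r=1$.

**Definition 1 (visible number of sources).** For $K\neq0$, put $\nu=\|K\|_{\rm op}^2$ and $\ell_*=\|Q\|^2/\nu$.

This number depends only on $P_{\mathbf X}$, and (6) shows that $\ell_*\le\ell$. In (2) we have $D=\ell_*-d$ and $\tilde\sigma^2=\|T\|^2/(\nu D)$, in parallel with scenario 1.

## 3 Justification of Student's distribution in scenario 2

Let $B=I+sG$. By (4), $W^TBW=I+sK^TK\preceq(1+s\nu)I$. The matrix $B^{1/2}W(W^TBW)^{-1}W^TB^{1/2}$ is an orthogonal projection, so
$$B^{-1}\succeq W(W^TBW)^{-1}W^T\succeq\frac{WW^T}{1+s\nu}.$$
Lemma 1 and $LAW=Q$ now give
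$$\frac{d}{ds}\log\det(I+sG)=\operatorname{tr}[GB^{-1}]\ge\operatorname{tr}[UB^{-1}]\ge\frac{\|Q\|^2}{1+s\nu}=\frac{\ell_*\nu}{1+s\nu}. \tag{7}$$
Integration yields $\det(I+sG)\ge(1+s\nu)^{\ell_*}$.

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). For the image of $W$ and its complement this reads $\det B\le\det(W^TBW)\det(I+sPGP)$. Therefore
$$\det(I+sPGP)\ge(1+s\nu)^{\ell_*-d}=(1+s\nu)^D.$$

Assume $D>0$ and, for the moment, $\mathbf c\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Since $\|T\|^2=\mathbf c^TPGP\mathbf c$, the Gaussian integral gives $\mathbf E_{\mathbf c}\,e^{-s\|T\|^2/(2\sigma^2)}=\det(I+sPGP)^{-1/2}$. With $u=s\nu D/2$ we obtain
$$\mathbf E_{\mathbf c}\,e^{-u\tilde\sigma^2/\sigma^2}\le(1+2u/D)^{-D/2}\qquad\text{for all }u\ge0. \tag{8}$$
The right-hand side is the Laplace transform of $\chi_D^2/D$.

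By (4), the variable $v^T(\tilde{\mathbf a}-\mathbf a)/(\sigma\sqrt{v^T\Sigma^{-1}v})$ is standard normal. It is independent of $\tilde\sigma$, because $W^T\mathbf c$ and $P\mathbf c$ are independent. Craig's (1991) formula writes the normal tail as a mixture of exponentials:
$$P(|N|>x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x^2}{2\sin^2\phi}\Big)d\phi. \tag{9}$$
Insert $x=t\tilde\sigma/\sigma$, take expectations, and apply (8) under the integral. The resulting bound is the expectation of (9) at $x=t\sqrt{\chi^2_D/D}$, which is the two-sided tail of Student's distribution at $t$.

Finally, the event that (3) misses $v^T\mathbf a$ does not contain $\mathbf c=0$ and depends only on the direction of $\mathbf c$. The bound thus holds for every rotation invariant distribution. We have proved:

**Theorem 1 (Student interval for causal effects).** *In the generating model of Section 2, suppose that $D>0$. Then for every $v\in\mathbb R^d$ and $\alpha\in(0,1)$,*
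$$P_{\mathbf c}\Big(|v^T(\tilde{\mathbf a}-\mathbf a)|>t_{D,\alpha}\,\tilde\sigma\sqrt{v^T\Sigma^{-1}v}\Big)\le\alpha.$$
*If $\mathbf c\sim\mathcal N(0,\sigma^2I)$, then (8) holds as well.*

The kurtoses may differ in size and sign, and some may vanish. The only condition is $D>0$, which can be checked from $P_{\mathbf X}$. For later use, Markov's inequality applied to (8) with $1+2u/D=1/\gamma$ gives
$$P_{\mathbf c}(\tilde\sigma^2\le\gamma\sigma^2)\le(\gamma e^{1-\gamma})^{D/2}\qquad(0<\gamma<1). \tag{10}$$

Some condition of this kind is unavoidable. Consider any rule that, like (3), shifts its interval by $v^T\mathbf b$ when $\mathbf X\mathbf b$ is added to $Y$. Its interval is $v^T\tilde{\mathbf a}$ plus a set that depends only on $P_{\mathbf X,R}$. If $\ell=d$, then $R=E$, so this set does not depend on $\mathbf c$. If the set is bounded, the coverage tends to zero as $\sigma\to\infty$.

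Every jointly Gaussian $P_{\mathbf X,R}$ arises from a model with $\ell=d$. A valid rule of this type therefore needs both non-Gaussianity and more sources than predictors to return a bounded interval. Janzing (2019) takes Gaussian sources in his scenario 2, but uses only their covariance.

## 4 Choosing the regularization constant without a prior on the effect

Population Ridge and Lasso minimize $\mathbf E[(Y-\mathbf X\mathbf a')^2]$ plus $\lambda\|\mathbf a'\|^2$ or $\lambda\|\mathbf a'\|_1$, respectively. Suppose $\mathbf X$ is set by intervention to an independent draw from $P_{\mathbf X}$. Then the squared loss of $\mathbf a'$ exceeds that of $\mathbf a$ by
$$\mathcal E(\mathbf a')=(\mathbf a'-\mathbf a)^T\Sigma(\mathbf a'-\mathbf a).$$
For $\mathbf c\sim\mathcal N(0,\sigma^2I)$, the unregularized vector has $\mathbf E_{\mathbf c}\,\mathcal E(\tilde{\mathbf a})=\sigma^2d$. With $\tilde\sigma$ at hand, the classical tuning rules of scenario 1, such as Mallows' $C_p$, become available.

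> **ConErr**
> 1. **Input:** the second and fourth moments of $(\mathbf X,Y)$ and a level $\alpha$.
> 2. Compute $\tilde{\mathbf a},K,Q,T$. If $K=0$ or $D\le0$, stop without a conclusion.
> 3. Compute $\tilde\sigma$ from (2).
> 4. For Ridge, let $\tilde\lambda\in[0,\infty]$ minimize $C(\lambda)=\mathbf E[(Y-\mathbf X\tilde{\mathbf a}^{\rm ridge}_\lambda)^2]+2\tilde\sigma^2\operatorname{tr}[\Sigma(\Sigma+\lambda I)^{-1}]$.
> 5. For Lasso, scale each $X_j$ to variance one and take $\lambda=4\tilde\sigma\,t_{D,\alpha/d}$.
> 6. **Output:** the regularized vector and the intervals (3).

**Theorem 2 (prior-free Ridge and Lasso).** *Let $D>0$.*

*(a) If $\mathbf c\sim\mathcal N(0,\sigma^2I)$, then for every fixed $\mathbf a$,*
$$\mathbf E_{\mathbf c}\Big[\mathcal E(\tilde{\mathbf a}^{\rm ridge}_{\tilde\lambda})-\min_\lambda\mathcal E(\tilde{\mathbf a}^{\rm ridge}_\lambda)\Big]\le26\,\sigma^2\sqrt d+6d\,\mathbf E_{\mathbf c}|\tilde\sigma^2-\sigma^2|.$$

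*(b) Let $\Sigma$ have unit diagonal and let $\mathbf a$ be supported on $S$. Let $\varphi>0$ satisfy $\varphi^2\|x_S\|_1^2\le|S|\,x^T\Sigma x$ whenever $\|x_{S^c}\|_1\le3\|x_S\|_1$. Then, with probability at least $1-\alpha$,*
$$\mathcal E(\tilde{\mathbf a}^{\rm lasso}_\lambda)\le36\,|S|\,\tilde\sigma^2t_{D,\alpha/d}^2/\varphi^2.$$

The proof is in the appendix. In the setting of Theorem 3(b) below, the bound in (a) is $o(\sigma^2d)$, uniformly in $\mathbf a$. Since $D$ and $\tilde\sigma$ are invariant under invertible linear transformations of $\mathbf X$, they do not depend on the units of the predictors. They also remain informative when $\Sigma=I$, where the orientation of $\tilde{\mathbf a}$ says nothing about confounding.

## 5 Length of the intervals

### 5.1 Population limit

An observer who knew $\sigma$ would use (3) with $\sigma$ and the normal critical value $z_\alpha$. We call this the oracle interval.

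Consider first sources of equal non-zero kurtosis whose rows $w_i$ have equal length and the same fourth moments as the uniform distribution on a sphere. Then $K=3k\,\mathrm{Sym}(I\otimes I)$ for some $k\ne0$, so $Q=k(d+2)I$ and $\nu=3k^2(d+2)$. This gives $D=d(d-1)/3$. Moreover $\operatorname{tr}G=\|Q\|^2$ and $\|K\|^2=d\nu$, so $\tilde\sigma^2$ is exactly unbiased. Ten predictors give $D=30$. The 95% interval is then on average less than 5% longer than the oracle interval, however large $\ell$ is.

In general, let $h_i=\|w_i\|^2$ be the leverage of source $i$, and let $\rho_{ij}$ be the cosine between $w_i$ and $w_j$ (zero rows are omitted). With $q_i=\kappa_ih_i$, define
$$\theta=\max_i\sum_jh_j|\rho_{ij}|^3,\qquad\bar q=\frac1d\Big|\sum_ih_iq_i\Big|,\qquad\Lambda=\frac{\max_i|q_i|}{\bar q}.$$
The number $\theta$ is small when the sources point in many different directions, and $\Lambda\ge1$ measures how unequal they are.

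**Theorem 3 (comparison with the oracle).** *Let $\mathbf c\sim\mathcal N(0,\sigma^2I)$.*

*(a) If $\Lambda^2\theta<1$, then*
$$\ell_*\ge\frac d{\Lambda^2\theta},\qquad\mathbf E_{\mathbf c}\,\tilde\sigma^2\le\sigma^2\,\frac{\Lambda^2}{1-\Lambda^2\theta}.$$
*If all $\kappa_i$ have the same sign, the numerator $\Lambda^2$ can be replaced by $\Lambda^2-d/\ell$.*

*(b) Let all sources have kurtosis $\kappa\neq0$, and let the rows of $M$ be i.i.d. centred Gaussian with any invertible covariance. Let $d\to\infty$ with $(1+\epsilon)d\le\ell\le e^{o(d)}$ for a fixed $\epsilon>0$. On a set of matrices $M$ whose probability tends to one,*
$$D\to\infty\qquad\text{and}\qquad\mathbf E_{\mathbf c}|\tilde\sigma^2-\sigma^2|=o(\sigma^2).$$
*Hence the length of (3) divided by the oracle length tends to one in probability. If $\ell=O(d)$, then also $\ell_*/\ell\to1$.*

Part (b) includes superpolynomial $\ell$. The $O(d^4)$ moments we use are then far too few to determine $M$, and they still yield the right error bar.

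### 5.2 Finite samples

Suppose we have $n$ independent observations from $P_{\mathbf X,Y}$ and know a number $\mu$ with $\mathbf E[Z_i^8]\le\mu$ and $\mathbf E[E^8]\le\mu\,\mathbf E[E^2]^4$. Let $\hat\Sigma,\hat{\mathbf a},\hat K,\hat Q,\hat T$ be the empirical versions of our quantities, computed without recentring, and let $\hat s_R^2$ be the mean squared residual. (Unknown means can be removed by taking differences of disjoint pairs of observations.)

For $\delta\in(0,1)$ and a constant $C_\mu$, put $\eta=C_\mu d^2/\sqrt{n\delta}$ and
$$\hat\nu=(\|\hat K\|_{\rm op}+\eta)^2,\qquad\hat D=\frac{(\|\hat Q\|-\sqrt d\,\eta)_+^2}{\hat\nu}-d,\qquad\hat\sigma=\frac{\|\hat T\|+\eta\hat s_R/\sqrt d}{\sqrt{\hat\nu\hat D}}.$$
We report
$$v^T\hat{\mathbf a}\ \pm\ \Big[(1+\eta)\,t_{\hat D,\alpha}\,\hat\sigma+\eta\,\hat s_R\,d^{-3/2}\Big]\sqrt{v^T\hat\Sigma^{-1}v}, \tag{11}$$
or the real line if $\eta>1$, if $\hat\Sigma$ is singular, or if $\hat D\le0$.

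**Theorem 4 (confounding and sampling together).** *There is a constant $C_\mu$, depending only on $\mu$, such that (11) contains $v^T\mathbf a$ with probability at least $1-\alpha-\delta$ over $\mathbf c$ and the sample, for all $n,d,\ell,M$ and $\mathbf a$.*

*In the setting of Theorem 3(b), with $\kappa$ and $\mu$ fixed and $\mathbf E[E^2]=O(\ell\sigma^2)$, the length of (11) divided by the oracle length tends to one in probability whenever $n\delta/(\ell^3+d^2\ell^2)\to\infty$.*

The condition on $E$ says that its variance is at most of the order of that of $\mathbf Z\mathbf c$. We have not tried to optimize the sample size.

## 6 Learning theory with observable terms only

The causal generalization bound of Janzing (2019) controls interventional minus observational loss by a term of order $b\sqrt{V d_{\rm corr}/\ell}$. It involves the variance $V$ of the confounding term, the number of sources, a dimension $d_{\rm corr}$ defined through $\mathbf Z$, and a bound $b$ on the distance to the causal function. All four are unobserved. His bound allows any influence of $\mathbf Z$ on $\mathbf X$. For linear mixing of independent sources, and a function class that contains the causal function, we can eliminate all four.

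Replace the second equation in (1) by
$$Y=g(\mathbf X)+\mathbf Z\mathbf c+E.$$
Here $g$ belongs to a known linear space $\mathcal F$ of dimension $p\ge1$, consisting of arbitrary centred functions of $\mathbf X$ with finite fourth moments. Let $\tilde f$ be the observational least squares fit in $\mathcal F$, and let $\|\cdot\|_{\mathbf X}$ be the norm of $L^2(P_{\mathbf X})$. As in Section 4, $\mathbf E_{do(\mathbf X)}$ refers to setting $\mathbf X$ to an independent draw from $P_{\mathbf X}$. Define
$$\tilde\sigma_{\mathcal F}=\frac{\min_{f\in\mathcal F}\big\|\mathrm{cum}\big(\bar{\mathbf X},\bar{\mathbf X},\bar{\mathbf X},Y-f(\mathbf X)\big)\big\|}{\|Q\|-\sqrt p\,\|K\|_{\rm op}}.$$

**Theorem 5 (observable causal generalization bound).** *Let $p<\ell_*$ and $0<\gamma<1<\beta$, and put $\varepsilon=\tilde\sigma_{\mathcal F}\sqrt{\beta p/\gamma}$. With probability at least*
$$1-(\beta e^{1-\beta})^{p/2}-(\gamma e^{1-\gamma})^{(\ell_*-p)/2},$$
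*we have $\|\tilde f-g\|_{\mathbf X}\le\varepsilon$ and, simultaneously for all $f\in\mathcal F$,*
$$\Big|\mathbf E_{do(\mathbf X)}[(Y-f(\mathbf X))^2]-\mathbf E[(Y-f(\mathbf X))^2]\Big|\le2\varepsilon\big(\|f-\tilde f\|_{\mathbf X}+\varepsilon\big).$$
*Moreover, with $V=\mathbf E_{\mathbf c}\|\mathbf c\|^2$,*
$$\mathbf E_{\mathbf c}\,\tilde\sigma_{\mathcal F}^2\le\frac V\ell\cdot\frac{\Lambda^2}{(1-\sqrt{p/\ell_*})^2}.$$

The capacity condition is that the class has fewer dimensions than there are visible sources. If $\Lambda$ is bounded and $p\le\ell_*/2$, then $\varepsilon$ is of order at most $\sqrt{Vp/\ell}$. This rate involves the true number $\ell$, even when $\ell_*$ is much smaller.

## 7 What remains true without rotation invariance?

Rotation invariance excludes, for instance, sources that affect $\mathbf X$ but never $Y$. Lemma 1 also gives error bounds without it, for a different estimator.

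Let $(\mathbf X,\mathbf Z)$ now have any fixed centred distribution with finite fourth moments and invertible $\Sigma$. Let $Y=\mathbf X\mathbf a+\mathbf Z\mathbf c+E$ with $E$ independent of $(\mathbf X,\mathbf Z)$. Assume only that each $A_i=\mathrm{cum}(\bar{\mathbf X},\bar{\mathbf X},\bar{\mathbf X},Z_i)$ has rank at most $r$.

This holds if the sources form independent blocks and $\mathbf X$ is a sum of functions of single blocks, plus arbitrary independent noise, where each function takes values in a subspace of dimension at most $r$. The functions may be non-linear, and sources within a block may be dependent.

Write $T(\mathbf a')=\mathrm{cum}(\bar{\mathbf X},\bar{\mathbf X},\bar{\mathbf X},Y-\mathbf X\mathbf a')$ and $\tau=\|LT(\mathbf a)\|/\|T(\mathbf a)\|$, with $0/0=0$.

**Theorem 6 (random signs suffice).**

*(a) If the distribution of $\mathbf c$ is invariant under sign changes of its coordinates, then $P_{\mathbf c}(\tau>t\sqrt r)\le4e^{-\gamma_0t^2}$ for all $t>0$, where $\gamma_0>0$ is universal.*

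*(b) If the $c_i$ are independent centred Gaussians with arbitrary variances, or if the law of $\mathbf c$ is a mixture of such laws, then $\mathbf E_{\mathbf c}\,\tau^m\le r^{m/2}\,\mathbf E|N|^m$ for all $m\ge2$. In particular, $P_{\mathbf c}(\tau>2.6\sqrt r)<0.05$.*

*(c) Let $Q$ be invertible, $\omega=\|KQ^{-1}\|_{\rm op}$ and $\mathbf a^\circ=\tilde{\mathbf a}+\Sigma^{-1/2}Q^{-1}LT$. If $\tau\le t<1/\omega$, then*
$$\|Q\Sigma^{1/2}(\mathbf a^\circ-\mathbf a)\|\le\frac{t\,\|T(\mathbf a^\circ)\|}{1-t\omega}.$$

The right-hand side in (c) is observable. In the setting of Theorem 3(b) we have $\omega^2\le d/\ell+o(1)$, so the condition $t\omega<1$ asks for a constant number of sources per predictor. Gaussian sources in (1) have $A_i=0$, so their coefficients may even be chosen adversarially.

The proofs of (a) and (b) apply to any matrix $A$ as in Lemma 1. For $A_i=e_i\otimes e_i\otimes e_1$, the ratio $\|LA\mathbf c\|/\|A\mathbf c\|$ is the self-normalized sum $|\sum_ic_i|/\|\mathbf c\|$ studied by Efron (1969). The theorem extends the sub-Gaussian behaviour of that sum to tensors that need not be orthogonal.

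Several limits remain. All guarantees are probabilities over the confounding coefficients, so they do not cover confounders that are systematically aligned with the predictors. Kurtoses of opposite signs can cancel in $Q$, which leaves the intervals valid but uninformative. Fourth moments need large samples, and we have not tested the method on data. Within these limits, the size of the confounding error can be estimated from a single observational distribution, without any assumption on the causal vector.

## 8 Appendix

### 8.1 Proof of Theorem 2

Both parts adapt standard arguments from scenario 1: (a) those for ordered shrinkage (Kneip, 1994; Beran & Dümbgen, 1998), and (b) the basic inequality for the Lasso (Bühlmann & van de Geer, 2011).

(a) In an eigenbasis of $\Sigma$, write $\Sigma^{1/2}\tilde{\mathbf a}=y+\sigma\xi$ with $y=\Sigma^{1/2}\mathbf a$ and $\xi\sim\mathcal N(0,I)$. Ridge multiplies coordinate $j$ by a factor $\pi_j(\lambda)\in[0,1]$, which is non-increasing in $\lambda$ and, after ordering, in $j$. Let $u_\lambda$ have coordinates $(1-\pi_j)y_j$. Then
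$$\mathcal E=\|\sigma\pi\xi-u_\lambda\|^2,\qquad C=\mathbf E[R^2]+\|u_\lambda+\sigma(1-\pi)\xi\|^2+2\tilde\sigma^2\sum_j\pi_j.$$
Up to a term that does not depend on $\lambda$,
$$\mathcal E-C=-2\sigma\langle u_\lambda,\xi\rangle+2\sigma^2\sum_j\pi_j(\xi_j^2-1)+2(\sigma^2-\tilde\sigma^2)\sum_j\pi_j. \tag{12}$$
Let $\lambda^*$ minimize $\mathcal E$. Since $C(\tilde\lambda)\le C(\lambda^*)$, the regret is at most the difference of (12) at $\tilde\lambda$ and $\lambda^*$. Put $\zeta=\mathbf E_{\mathbf c}|\tilde\sigma^2-\sigma^2|$.

The third term contributes at most $2d\zeta$ in expectation. For the second, summation by parts gives $|\sum_j\pi_j(\xi_j^2-1)|\le\max_k|\sum_{j\le k}(\xi_j^2-1)|$. By Doob's inequality this maximum has mean at most $2\sqrt{2d}$, so the second term contributes at most $12\sigma^2\sqrt d$.

For the first term, note that $\|u_\lambda-u_{\lambda'}\|^2\le\big|\|u_\lambda\|^2-\|u_{\lambda'}\|^2\big|$. The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum (see Chatterjee, 2005). Comparison with a Brownian motion $B_x$ at the times $x=\|u_\lambda\|^2$ gives
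$$\mathbf E_{\mathbf c}\sup_\lambda\Big(\pm2\sigma\langle u_\lambda,\xi\rangle-\frac{\|u_\lambda\|^2}{\sqrt d}\Big)\le\mathbf E\sup_{x\ge0}\Big(2\sigma B_x-\frac x{\sqrt d}\Big)=2\sigma^2\sqrt d.$$
Comparing each minimizer with $\lambda=0$ shows $\|u_{\lambda^*}\|\le2\sigma\|\xi\|$ and $\|u_{\tilde\lambda}\|\le\tilde\sigma\sqrt{2d}+\sigma\|\xi\|$. Their expected squares sum to at most $10\sigma^2d+4d\zeta$. The first term therefore contributes at most $14\sigma^2\sqrt d+4\sqrt d\,\zeta$. Adding the three contributions proves (a).

(b) Apply Theorem 1 at level $\alpha/d$ to each $v=\Sigma e_j$. With probability at least $1-\alpha$ we get $\|\Sigma(\tilde{\mathbf a}-\mathbf a)\|_\infty\le\lambda/4$. For $x=\tilde{\mathbf a}^{\rm lasso}_\lambda-\mathbf a$, optimality then implies
$$x^T\Sigma x\le\tfrac\lambda2\|x\|_1+\lambda\big(\|\mathbf a\|_1-\|\mathbf a+x\|_1\big)\le\tfrac{3\lambda}2\|x_S\|_1-\tfrac\lambda2\|x_{S^c}\|_1.$$
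Hence $\|x_{S^c}\|_1\le3\|x_S\|_1$, and so $x^T\Sigma x\le9\lambda^2|S|/(4\varphi^2)$. ∎

### 8.2 Proof of Theorem 3

(a) From $W^TW=I$ we have $\sum_ih_i=d$ and $\sum_jh_j\rho_{ij}^2=1$. Consequently
$$\theta\le\min\Big\{1,\ \max_ih_i+\max_{i\ne j}|\rho_{ij}|\Big\}. \tag{13}$$
Let $q_{\max}=\max_i|q_i|$. The entries of $G$ are $G_{ij}=q_iq_j\sqrt{h_ih_j}\,\rho_{ij}^3$, so $\sum_j|G_{ij}|\sqrt{h_j}\le q_{\max}^2\theta\sqrt{h_i}$. The Schur test and summation of the diagonal give
$$\nu\le\|G\|_{\rm op}\le q_{\max}^2\theta,\qquad\operatorname{tr}G\le d\,q_{\max}^2. \tag{14}$$
Further, $Q=W^T\mathrm{diag}(q_i)W$, so $\|Q\|^2\ge(\operatorname{tr}Q)^2/d=d\bar q^2$. This proves the bound on $\ell_*$ and shows that $\nu D\ge d\bar q^2(1-\Lambda^2\theta)$.

By (4), $\mathbf E_{\mathbf c}\|T\|^2=\sigma^2(\operatorname{tr}G-\|K\|^2)$, which gives the bound on $\mathbf E_{\mathbf c}\tilde\sigma^2$. If the kurtoses have one sign, the improvement follows from
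$$\|K\|^2=\sum_{i,j}\kappa_i\kappa_j\langle w_i,w_j\rangle^4\ge\sum_i(h_iq_i)^2\ge d^2\bar q^2/\ell.$$

(b) The matrix $H=WW^T$ is a uniformly random projection of rank $d$. For a fixed unit vector $x$, the probability that $\|Hx\|^2\ge\beta d/\ell$ (for $\beta>1$), or that $\|Hx\|^2\le\beta d/\ell$ (for $\beta<1$), is at most $(\beta e^{1-\beta})^{d/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

Apply this to the $\ell^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. Since $\log\ell=o(d)$, with probability tending to one they all satisfy $\|Hx\|^2=(1+o(1))d/\ell$. By polarization, $h_i=(1+o(1))d/\ell$ and $\rho_{ij}=o(1)$ uniformly in $i\ne j$. Thus $\Lambda\to1$, and $\theta\le d/\ell+o(1)$ by (13).

Part (a) now shows that $D\ge\epsilon d/2$ eventually, that $\mathbf E_{\mathbf c}\tilde\sigma^2\le(1+o(1))\sigma^2$, and that $\ell_*/\ell\to1$ if $\ell=O(d)$. By (10), $\mathbf E_{\mathbf c}(\sigma^2-\tilde\sigma^2)_+=o(\sigma^2)$. The identity $|x|=x+2(-x)_+$ completes the proof.

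All eigenvalues of $Q$ have modulus at least $\min_i|q_i|$ here, so (14) also gives the bound $\omega^2\le d/\ell+o(1)$ quoted in Section 7. ∎

### 8.3 Proof of Theorem 4

Fix $\mathbf c$, let $s_R^2=\mathbf E[R^2]$, and assume $\eta\le1$. We claim that, for large enough $C_\mu$, the following hold with probability at least $1-\delta$:
$$\big|\|\hat K\|_{\rm op}-\|K\|_{\rm op}\big|\le\eta,\qquad\big|\|\hat Q\|-\|Q\|\big|\le\sqrt d\,\eta,\qquad\big|\|\hat T\|-\|T\|\big|\le\frac{\eta\hat s_R}{\sqrt d},$$
$$|v^T(\hat{\mathbf a}-\tilde{\mathbf a})|\le\frac{\eta\hat s_R}{d^{3/2}}\sqrt{v^T\hat\Sigma^{-1}v},\qquad\frac{\Sigma}{1+\eta}\preceq\hat\Sigma\preceq(1+\eta)\Sigma,\qquad\hat s_R\le2s_R. \tag{15}$$

These statements are invariant under invertible linear maps of $\mathbf X$ (with $v$ transformed accordingly), under adding linear functions of $\mathbf X$ to $Y$, and under rescaling $Y$. We may therefore assume $\Sigma=I$, $Y=R$ and $s_R=1$. If $s_R=0$, the statements involving $Y$ are trivial. Below, constants in $O(\cdot)$ depend only on $\mu$.

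Each coordinate of $(\mathbf X,R)$ is a unit-variance linear combination of the independent variables $Z_i$ and $E$. By the Marcinkiewicz–Zygmund inequality its eighth moment is $O(1)$. Hence every empirical moment of order two or four has variance $O(1/n)$. Put $z=(n\delta)^{-1/2}$ and $b=\hat{\mathbf E}[R\mathbf X^T]$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\hat\Sigma-I\|=O(dz),\qquad\|b\|=O(\sqrt d\,z),\qquad|\hat{\mathbf E}[R^2]-1|=O(z),$$
$$\|(\hat{\mathbf E}-\mathbf E)[\mathbf X^{\otimes4}]\|=O(d^2z),\qquad\|(\hat{\mathbf E}-\mathbf E)[R\mathbf X^{\otimes3}]\|=O(d^{3/2}z).$$
Since $d^2z\le1/C_\mu$ is as small as we wish, it follows that $\|\hat\Sigma^{-1/2}-I\|_{\rm op}=O(dz)$, that $\hat{\mathbf a}=\hat\Sigma^{-1}b$ has norm $O(\sqrt d\,z)$, and that $\frac12\le\hat s_R\le2$.

The tensors
$$K'=\hat{\mathbf E}[\mathbf X^{\otimes4}]-3\,\mathrm{Sym}(\hat\Sigma\otimes\hat\Sigma),\qquad T'=\hat{\mathbf E}[R\mathbf X^{\otimes3}]-3\,\mathrm{Sym}(\hat\Sigma\otimes b)$$
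are within $O(d^2z)$ of $K$ and $O(d^{3/2}z)$ of $T$, respectively. They satisfy
$$\hat K=(\hat\Sigma^{-1/2})^{\otimes4}K',\qquad\hat T=(\hat\Sigma^{-1/2})^{\otimes3}(T'-K'\hat{\mathbf a}).$$
By (13) and (14), $\|A\|_{\rm op}\le\max_i|\kappa_i|=O(1)$. Together with $\|P\mathbf c\|\le s_R=1$, this gives $\|K\|_{\rm op}=O(1)$, $\|K\|=O(\sqrt d)$ and $\|T\|=O(1)$. Therefore $\|\hat K-K\|=O(d^2z)$ and $\|\hat T-T\|=O(d^{3/2}z)$. As $\hat Q=L\hat K$ and $\|L\|_{\rm op}=\sqrt d$, the claim follows.

*Coverage.* If (15) holds and $\hat D>0$, then $\hat D\le D$, $\hat\nu\hat D\le\nu D$ and $\hat\sigma\ge\tilde\sigma$. Student's critical values decrease with the degrees of freedom, so (11) contains (3). Theorem 1 gives the stated probability.

*Length.* By Section 8.2, $\nu=O(d^2/\ell^2)$, while $\|Q\|^2$ and $\nu D$ are both of exact order $d^3/\ell^2$. The assumption on $n$ gives $\eta=o(d/\ell)$ and $\eta=o(d^2/\ell^{3/2})$. Apply the claim with some $\delta'\to0$ in place of $\delta$, slowly enough that the corresponding $\eta'$ obeys the same two estimates.

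Then, in probability, $\hat\nu\hat D/(\nu D)\to1$ and $\hat D\to\infty$. Since $s_R=O_P(\sigma\sqrt\ell)$,
$$\frac{(\eta+\eta')\hat s_R}{\sqrt{d\,\hat\nu\hat D}}=O_P\Big(\frac{(\eta+\eta')\,\sigma\ell^{3/2}}{d^2}\Big)=o_P(\sigma),\qquad\frac{\eta\hat s_R}{d^{3/2}}=o_P(\sigma).$$
By Theorem 3(b), the bracket in (11) is $(1+o_P(1))z_\alpha\sigma$. By (15), the factor after it is $(1+o_P(1))\sqrt{v^T\Sigma^{-1}v}$. ∎

### 8.4 Proof of Theorem 5

The cumulant in the definition of $\tilde\sigma_{\mathcal F}$ equals $A\mathbf c+\mathrm{cum}(\bar{\mathbf X},\bar{\mathbf X},\bar{\mathbf X},(g-f)(\mathbf X))$. As $f$ varies, the second term runs through a fixed subspace of dimension at most $p$. Let $\Pi$ be the orthogonal projection onto it, and put
$$G'=A^T(I-\Pi)A,\qquad D'=\ell_*-p,\qquad\Delta=(\sqrt{\ell_*}-\sqrt p)^2.$$
Then $\tilde\sigma_{\mathcal F}^2=\mathbf c^TG'\mathbf c/(\nu\Delta)$. The bound on its expectation follows from $\operatorname{tr}G'\le\operatorname{tr}G\le\Lambda^2\|Q\|^2$, shown in Section 8.2.

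For $x=s\nu$, let $k(x)=\operatorname{tr}[sG'(I+sG')^{-1}]$. Since $G-G'$ has rank at most $p$, the $j$th largest eigenvalue of $G'$ is at least the $(j+p)$th largest of $G$. Hence (7) gives
$$k(x)\ge\frac{\ell_*x}{1+x}-p=\frac{D'x-p}{1+x}. \tag{16}$$
We show that $k(x)\ge\Delta x/(1+\Delta x/D')$ for all $x\ge0$. At $x_0=\sqrt p/(\sqrt{\ell_*}-\sqrt p)$, the right-hand side of (16) equals $\Delta x_0$. Since $k$ is concave with $k(0)=0$, we get $k(x)\ge\Delta x$ for $x\le x_0$. For $x\ge x_0$, note that
$$(D'x-p)(1+\Delta x/D')-\Delta x(1+x)$$
is affine in $x$, negative at $0$ and non-negative at $x_0$. It is therefore non-negative beyond $x_0$, and (16) gives the assertion.

Integrating $k(x)/x$ yields $\det(I+sG')\ge(1+s\nu\Delta/D')^{D'}$. For $\mathbf c\sim\mathcal N(0,\sigma^2I)$, inequalities (8) and (10) thus hold with $\tilde\sigma_{\mathcal F}$ and $D'$.

Let $f_1,\dots,f_p$ be an orthonormal basis of $\mathcal F$ and $F_{ij}=\mathbf E[Z_if_j(\mathbf X)]$. Bessel's inequality gives $\|F\|_{\rm op}\le1$, and $\tilde f-g$ has coefficient vector $F^T\mathbf c$. For Gaussian $\mathbf c$, the variable $\|F^T\mathbf c\|^2$ is stochastically at most $\sigma^2\chi_p^2$, so it exceeds $\beta p\sigma^2$ with probability at most $(\beta e^{1-\beta})^{p/2}$.

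Together with (10), this bounds the probability of the event $\|F^T\mathbf c\|>\varepsilon$ as stated. The event depends only on the direction of $\mathbf c$ and excludes $\mathbf c=0$, so the bound holds for every rotation invariant law.

Finally, the intervention makes $\mathbf X$ independent of $\mathbf Z\mathbf c$ and preserves both marginals. The interventional minus the observational loss is therefore
$$2\,\mathbf E[(f-g)(\mathbf X)\,\mathbf Z\mathbf c]=2\langle f-g,\tilde f-g\rangle_{\mathbf X}.$$
The Cauchy–Schwarz and triangle inequalities finish the proof. ∎

### 8.5 Proof of Theorem 6

We have $T(\mathbf a)=A\mathbf c$. In (a) we condition on the magnitudes of the $c_i$, and in (b) on their standard deviations. These can be absorbed into the columns of $A$ without raising their ranks. The case $A=0$ is trivial.

(a) Now $\mathbf c$ consists of independent signs. Put $k=t^2/6$. If $k\ge\operatorname{rank}A$, then (6), applied to a maximal independent set of columns, gives $\tau^2\le rk$ for every $\mathbf c$.

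Otherwise choose $s$ so that $B=sG(I+sG)^{-1}$ has trace $k$. Decompose $LA\mathbf c=F_1\mathbf c+F_2A\mathbf c$, where
$$F_1=LA(I+sG)^{-1},\qquad F_2=sLA(I+sG)^{-1}A^T.$$
Both $s\|F_1\|^2$ and $\|F_2\|^2$ are at most $s\operatorname{tr}[U(I+sG)^{-1}]$, which is at most $rk$ by Lemma 1.

We use two standard inequalities for independent signs:

- $P(\|F\mathbf c\|>x\|F\|)\le2e^{-x^2/2}$ (Pinelis, 1994).
- $P(|\mathbf c^TB\mathbf c-\operatorname{tr}B|>x)\le2\exp(-\gamma_1\min\{x^2/\|B\|^2,\,x/\|B\|_{\rm op}\})$ for a universal $\gamma_1>0$ (Rudelson & Vershynin, 2013).

Here $\|B\|_{\rm op}\le1$ and $\|B\|^2\le k$. Outside an event of probability $2e^{-k/2}+2e^{-\gamma_1k/4}$, we thus have $s\|A\mathbf c\|^2\ge\mathbf c^TB\mathbf c\ge k/2$ and
$$\|F_1\mathbf c\|^2\le rk^2/s\le2rk\|A\mathbf c\|^2.$$
It follows that $\tau\le(\sqrt2+1)\sqrt{rk}\le t\sqrt r$.

(b) Now $\mathbf c\sim\mathcal N(0,I)$. Let
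$$\psi(s)=-\log\mathbf E_{\mathbf c}\,e^{-s\|A\mathbf c\|^2}=\tfrac12\log\det(I+2sG).$$
This function is concave and increases from $0$ to $\infty$, so $s\psi'(s)\le\psi(s)$.

Reweighting the law of $\mathbf c$ by $e^{\psi(s)-s\|A\mathbf c\|^2}$ gives $\mathcal N(0,(I+2sG)^{-1})$. Under this law, $LA\mathbf c$ is a centred Gaussian vector whose total variance is at most $r\psi'(s)$, by Lemma 1. Its squared norm is a weighted sum of $\chi_1^2$ variables. By Jensen's inequality, the $m$th moment of its norm is therefore at most $(r\psi'(s))^{m/2}\,\mathbf E|N|^m$.

Using $x^{-m/2}=\Gamma(m/2)^{-1}\int_0^\infty s^{m/2-1}e^{-sx}ds$ with $x=\|A\mathbf c\|^2$, we obtain
$$\mathbf E_{\mathbf c}\,\tau^m\le\frac{r^{m/2}\,\mathbf E|N|^m}{\Gamma(m/2)}\int_0^\infty(s\psi')^{m/2-1}e^{-\psi}\,\psi'\,ds.$$
Since $m\ge2$, the integral is at most $\int_0^\infty\psi^{m/2-1}e^{-\psi}d\psi=\Gamma(m/2)$. The numerical bound follows from $m=6$, because $15/2.6^6<0.05$.

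(c) We have $T(\mathbf a')=T-K\Sigma^{1/2}(\mathbf a'-\tilde{\mathbf a})$, and hence $LT(\mathbf a^\circ)=0$. With $x=Q\Sigma^{1/2}(\mathbf a^\circ-\mathbf a)$, this gives $LT(\mathbf a)=x$ and $T(\mathbf a)=T(\mathbf a^\circ)+KQ^{-1}x$. So $\tau\le t$ implies $\|x\|\le t\|T(\mathbf a^\circ)\|+t\omega\|x\|$. ∎

## References

- Beran, R. and Dümbgen, L. Modulation of estimators and confidence sets. *Annals of Statistics*, 1998.
- Bühlmann, P. and van de Geer, S. *Statistics for High-Dimensional Data*. Springer, 2011.
- Cardoso, J.-F. Source separation using higher order moments. *ICASSP*, 1989.
- Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.
- Craig, J. W. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *MILCOM*, 1991.
- Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
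- Dereziński, M., Khanna, R. and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- Efron, B. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 1969.
- Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.
- Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 2008.
- Janzing, D. Causal regularization. arXiv:1906.12179, 2019.
- Janzing, D. and Schölkopf, B. Detecting non-causal artifacts in multivariate linear regression models. arXiv:1803.00810, 2018.
- Jeong, Y. and Rothenhäusler, D. Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty. arXiv:2202.11886, 2022.
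- Kneip, A. Ordered linear smoothers. *Annals of Statistics*, 1994.
- Nath, A. and Yuan, M. Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Rendsburg, L., Vankadara, L. C., Ghoshdastidar, D. and von Luxburg, U. A consistent estimator for confounding strength. arXiv:2211.01903, 2022.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- Schkoda, D., Robeva, E. and Drton, M. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.
- Schultheiss, C., Bühlmann, P. and Yuan, M. Higher-order least squares: assessing partial goodness of fit of linear causal models. arXiv:2109.14544, 2021.
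- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202, 2025.
- Vankadara, L. C., Rendsburg, L., von Luxburg, U. and Ghoshdastidar, D. Interpolation and regularization for causal learning. arXiv:2202.09054, 2022.
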